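# Lower Bounds for the Kernel-Based Minimum Dual Hellinger Estimator in Weibull Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Mohamad and Broniatowski compute a kernel-based minimum dual divergence estimator by a proximal point algorithm. They note that it loses efficiency when the density is unbounded, and suggest asymmetric kernels as a remedy. We determine this loss in their own example: the Hellinger divergence and a two-component Weibull mixture with known distinct scales and unrestricted shapes. The true shapes are assumed distinct, and $\nu$ denotes the smaller one. The window $w$ may depend on the data and on the true parameter, subject to $w\to0$ and $nw\to\infty$. With the Gaussian kernel, some such window gives the rate $n^{-1/2}$ if and only if $\nu>1$. For $\sqrt2-1<\nu\le1$, the best rate is $n^{-\nu/(1+\nu)}$ times explicit logarithmic factors. Below $\sqrt2-1$ the exponent follows a second explicit curve, and below $(3-\sqrt5)/2$ no such window gives consistency. The gamma kernel moves these three thresholds to $1/2$, $(\sqrt3-1)/2$ and $1-1/\sqrt2$, but removes none of them. For $\nu>1/3$, the failure of the rate $n^{-1/2}$ extends to all stationary points of the criterion.

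## Introduction

Minimum divergence estimators are meant to match the accuracy of maximum likelihood under the model while resisting outliers. One construction uses the dual representation of a $\varphi$-divergence, see Broniatowski and Keziou [6] and Liese and Vajda [11]. Al Mohamad [3] replaced the supremum in this representation by an evaluation at a kernel density estimate $K$ with window $w$. For the Hellinger divergence, $\varphi(t)=\frac12(\sqrt t-1)^2$, the criterion and the estimator are

$$
\tilde D(\phi)=1-\frac12\int\sqrt{p_\phi K}\,dx-\frac1{2n}\sum_{i=1}^n\sqrt{\frac{p_\phi(y_i)}{K(y_i)}},
\qquad \tilde\phi_n\in\operatorname*{arg\,min}_{\phi\in\Phi}\tilde D(\phi). \tag{1}
$$

Al Mohamad and Broniatowski [1] minimize (1) by a proximal point algorithm which extends EM. Under regularity and compactness assumptions, they prove that its limit points are stationary. They favor this estimator for its robustness and test it on a Weibull mixture. They also remark that it is less efficient when the true density is unbounded. A footnote leaves open whether asymmetric kernels repair this.

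We answer this question for their Weibull model, with the Gaussian kernel and with the gamma kernel of Chen [7]. Put $m=1$ for the first kernel and $m=2$ for the second. Suppose that the true shapes are distinct, let $\nu$ be the smaller one, and set $\tau=m\nu$,

$$
\delta_n=\left(\frac{(\log n)^{1/\tau}\log\log n}{n}\right)^{\tau/(1+\tau)},
\qquad \zeta=\frac1m\left(\frac1\nu-\frac1{1-\nu}\right)\quad(\text{for }\nu<1/2). \tag{2}
$$

Over all windows with $w\to0$ and $nw\to\infty$, the best order of $|\tilde\phi_n-\phi^T|$, where $\phi^T$ is the true parameter, is as follows.

| Gaussian kernel | Gamma kernel | Best error |
|---|---|---|
| $\nu>1$ | $\nu>\frac12$ | $n^{-1/2}$, with full efficiency |
| $\sqrt2-1<\nu\le1$ | $\frac{\sqrt3-1}2<\nu\le\frac12$ | $\delta_n$ |
| $\frac{3-\sqrt5}2<\nu\le\sqrt2-1$ | $1-\frac1{\sqrt2}<\nu\le\frac{\sqrt3-1}2$ | $n^{\zeta-1+o(1)}$ |
| $\nu<\frac{3-\sqrt5}2$ | $\nu<1-\frac1{\sqrt2}$ | does not tend to zero |

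Three effects produce this table. Up to logarithms, smoothing at the origin creates a bias of order $w^\tau$, and the noise of $K$ creates one of order $1/(nw)$. These biases have opposite signs, so a lower bound must exclude their cancellation. They cannot cancel in the weight and in the shape at once, and the margin is a factor $\log\log n$. Finally, if $\nu<1/2$ and $w$ exceeds $n^{-\zeta}$ by a power of $n$, the smallest observations dominate (1) and drive an estimated shape to zero.

Sufficient conditions for the consistency of (1), and its influence function, are given in [3]. Later guarantees for divergence-based algorithms in mixtures appear in [2] and [10]. We know of no earlier lower bound on the rate of (1) which holds over the choice of window. The smoothing bias and the term $1/(nw)$ are familiar from plug-in disparity estimators, see Beran [4], Tamura and Boos [13] and Hooker [8]. The first-order cancellation between the integral and the sum in (1) is the usual von Mises correction, see [9]. The role of the smallest observation recalls the Weibull likelihood with an unknown endpoint [12], although here the support is known and the model is regular.

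The paper has four sections. Sect. 1 describes the model and brings the two kernels to a common form. Sect. 2 studies the criterion and its gradient, uniformly in the window. Sect. 3 proves the table and revisits the simulated model of [1]. Sect. 4 discusses the scope of the results.

## 1. A Description of the Problem

### 1.1 General Context and Notations

Let $f_{a,\sigma}(x)=\frac ax(x/\sigma)^ae^{-(x/\sigma)^a}$, $x>0$, be the Weibull density. Fix scales $\sigma_1\ne\sigma_2$ and $\eta\in(0,1/2)$. The model is

$$
p_\phi=\lambda f_{\nu_1,\sigma_1}+(1-\lambda)f_{\nu_2,\sigma_2},\qquad
\phi=(\lambda,\nu_1,\nu_2)\in\Phi=[\eta,1-\eta]\times(0,\infty)^2 .
$$

The observations $y_1,\dots,y_n$ are i.i.d. with density $p=p_{\phi^T}$, where $\phi^T$ is interior to $\Phi$ and $\nu=\nu_1^T<\nu_2^T$. We write $P$ for their law, $P_n$ for the empirical measure, $s=(s_1,s_2,s_3)$ for the score at $\phi^T$, and $\mathcal I$ for the Fisher information. "With high probability" means with probability tending to one.

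**Definition 1.** A sequence of random windows $\hat w_n$ is *admissible* if $\hat w_n\to0$ and $n\hat w_n\to\infty$ in probability. It may depend on the sample and on $\phi^T$.

### 1.2 The Two Kernels and Their Common Form

The Gaussian and gamma estimates are, respectively,

$$
K(x)=\frac1{nw\sqrt{2\pi}}\sum_{i}e^{-(x-y_i)^2/(2w^2)},\qquad
K(x)=\frac1{nb}\sum_i\frac{(y_i/b)^{x/b}e^{-y_i/b}}{\Gamma(1+x/b)}\quad\text{with }b=w^2 .
$$

Both smooth over a distance of order $w$ around a fixed $x>0$. Definition 1 thus expresses the usual conditions for their pointwise consistency.

Criterion (1) is invariant under a change of variable applied to the data, to $p_\phi$ and to $K$. The map $x\mapsto x^{1/m}$ turns the model into another Weibull mixture, with shapes multiplied by $m$. **Until Sect. 3.3, all proofs use this new scale.** The smaller true shape is then $\tau=m\nu$, and $\nu$ keeps its original meaning. The change of parameter is linear, so it affects neither rates nor efficiency.

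On the new scale, $K(x)=\frac1{nw}\sum_i\kappa(x/w,y_i/w)$, where

$$
\kappa(u,v)=\frac{e^{-(u-v)^2/2}}{\sqrt{2\pi}}\quad(m=1),\qquad
\kappa(u,v)=\frac{2u\,v^{2u^2}e^{-v^2}}{\Gamma(1+u^2)}\quad(m=2).
$$

Put $\omega(u)=\min(1,u)^{m-1}$, and call a function unimodal if its upper level sets are intervals. Both kernels have the following properties on $(0,\infty)^2$.

- **K1.** $\kappa$ is unimodal in each argument, and $\kappa(u,v)\le C\omega(u)e^{-c(u-v)^2}$. Also $\kappa(u,v)\ge c\,\omega(u)$ for $u\le v\le u+1$.
- **K2.** As $u\to\infty$, we have $\int\kappa(u,v)dv=1+O(1/u)$, $\kappa(u,u)\to k_0>0$ and $\int\kappa(u,v)^2dv\to k_0/\sqrt2$.
- **K3.** $|(u\partial_u+v\partial_v)\log\kappa|\le C(1+u)^3(1+v^2+|\log v|)$.

These are immediate for $m=1$. For $m=2$, write $\kappa(u,v)=\kappa(u,u)e^{-Q}$ with $Q=v^2-u^2-2u^2\log(v/u)$. Stirling's formula gives $\kappa(u,u)\asymp\omega(u)$ and $k_0=\sqrt{2/\pi}$. We always have $Q\ge(v-u)^2$, and $Q\le2(v-u)^2$ if $v\ge u$. Moreover $Q\to2z^2$ when $v=u+z$ and $u\to\infty$, and $\int\kappa\,dv=u\Gamma(u^2+\frac12)/\Gamma(u^2+1)$. Unimodality holds because $\log\kappa$ is concave in $v$ and in $u^2$. K3 follows by differentiation.

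### 1.3 Elementary Properties of the Model

The first component dominates the second at both $0$ and $\infty$. Hence $p\asymp f_{\tau,\sigma_1}$, and $p(x)\sim p_0x^{\tau-1}$ at $0$ with $p_0>0$. Direct differentiation gives

$$
|p'/p|\le C(1+x^\tau)/x,\qquad |s|+x|s'|\le C(1+|\log x|+x)^C, \tag{3}
$$

$$
s_1\to1/\lambda^T,\ \ s_3\to0\ \text{ at }0\text{ and }\infty,\qquad
s_2\sim\log x\ \text{ at }0,\qquad s_2\sim-(x/\sigma_1)^\tau\log x\ \text{ at }\infty. \tag{4}
$$

By (4) the three scores are linearly independent, so $\mathcal I$ is invertible.

For $\rho\ge0$, define

$$
H_\rho(x)=x^{-1/2}\min(1,x^\rho)\Big(1+\sum_{j=1}^2|\log(x/\sigma_j)|^{-1/2}\Big).
$$

Note that $P(H_0/\sqrt p)^{3/2}<\infty$. Since $|z|e^{z-e^z}$ is bounded, $\sqrt{p_\phi}\le CH_0$ on all of $\Phi$. If both shapes are at least $2\rho$, then $\sqrt{p_\phi}\le CH_\rho$. If $0<\rho<\tau/2$, then on a small ball around $\phi^T$ the $\phi$-derivatives of $\sqrt{p_\phi}$ up to order two are bounded by $Cx^{\rho-1/2}e^{-x^\rho}$. This bound is square integrable and at most $CH_\rho$.

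We maximize $A_n=2(1-\tilde D)$ and compare it with two functions which do not involve $w$:

$$
A_n(\phi)=\int\sqrt{p_\phi K}+P_n\sqrt{p_\phi/K},\qquad
A_n^0(\phi)=\int\sqrt{p_\phi p}+P_n\sqrt{p_\phi/p},\qquad A(\phi)=2\int\sqrt{p_\phi p}.
$$

Compactify $\Phi$ by allowing the shapes $0$ and $\infty$, at which the component is deleted. Then $\sqrt{p_\phi(x)}$ is continuous in $\phi$ for $x\ne\sigma_1,\sigma_2$, and $\sqrt{p_\phi}$ is weakly continuous in $L^2$. Deleting a component lowers $A_n$, so $\tilde\phi_n$ exists almost surely. Our results hold for any choice of minimizer.

Distinct Weibull densities are linearly independent, as their tails show. Hence $\phi^T$ is the only maximizer of $A$ on the compactified space. The uniform law of large numbers for dominated continuous families gives, almost surely,

$$
\sup_\Phi|A_n^0-A|\to0,\qquad \sup_U|\nabla^2A_n^0-\nabla^2A|\to0 \tag{5}
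$$

for a small closed ball $U$ centered at $\phi^T$. Here $\nabla^2A$ is continuous and $\nabla^2A(\phi^T)=-\mathcal I/2$.

## 2. Some Properties of the Estimated Divergence

Fix deterministic intervals $W_n=[w_n^-,w_n^+]$ with $nw_n^-\to\infty$ and $w_n^+\to0$. Every admissible window belongs to such an interval with high probability. When $\tau>1$, we also assume $w_n^+\log n\to0$; in that case only polynomially small windows will be used. All estimates below hold for large $n$, uniformly in $w\in W_n$. The positive constants $c,C$ do not depend on $n$, $w$ or $W_n$.

Let $L=\exp((\log n)^{2/3})=n^{o(1)}$. We write $X\preceq Y$, or $X=\tilde O(Y)$, if $|X|\le L^CY$. Set

$$
N=nw,\qquad B=w^{\min(\tau,2)}+\frac1N,\qquad
\Theta=\begin{cases}w^{(m-\tau)/2}n^{m/(2\tau)-1}=(wn^\zeta)^{(m-\tau)/2}&\text{if }\nu<1/2,\\ 0&\text{otherwise.}\end{cases}
$$

Let $J=[x_0,x_1]$, where $x_0=(n\log n)^{-1/\tau}$ and $x_1=1+\sigma_1(3\log n)^{1/\tau}$. At a point $x>0$ we write

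$$
u=\frac xw,\quad \omega=\omega(u),\quad \bar K=\mathbb EK,\quad r=\frac{\bar K}p,\quad t=\frac{N\bar K}{\omega},\quad
d(x)=\min\Big\{1,\ \frac wx+\frac1{\sqrt{Np(x)}}\Big\}.
$$

The quantity $t$ measures the number of observations contributing to $K(x)$. Note that $d=1$ outside $[w,x_1]$.

Let $G$ be the event that $|\sqrt{P_n(V)}-\sqrt{P(V)}|\le L/\sqrt n$ for all intervals $V$. Its complement has probability smaller than any power of $1/n$. To see this, apply Bernstein's inequality to the intervals whose endpoints are quantiles of order $j/n$, and bracket the other intervals by these. Integration over level sets and Minkowski's inequality show that, on $G$,

$$
|\sqrt{P_nf}-\sqrt{Pf}|\le L/\sqrt n\qquad\text{for all unimodal }f\text{ with }0\le f\le1. \tag{6}
$$

Let $G'$ be the part of $G$ on which all observations lie in $[x_0,x_1-1]$, the smallest is at most $(\log n/n)^{1/\tau}$, and $P_n(H_0/\sqrt p)^{3/2}\le C$. This event holds with high probability.

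We begin with the kernel estimate itself.

**Proposition 1.** (a) *For $x\le w$, we have $r\asymp u^{m-\tau}$ and $t\asymp nw^\tau$. For $w\le x\le x_1$, we have $r\asymp1$, $t\asymp Np$ and $|r-1|\le Cw(1+x^\tau)/x$. Uniformly on $[1,x_1]$, $r\to1$ and $\mathbb E\kappa(u,y_1/w)^2\sim wp(x)k_0/\sqrt2$.*

(b) *On $G$, we have $|\sqrt K-\sqrt{\bar K}|\preceq\sqrt{\omega/N}$. At every observation, $K\succeq\bar K$. At every observation in $[w,x_1]$, $|\sqrt{p/K}-1|\preceq d$.*

(c) *On $G$, for fixed $\rho\ge0$,*

$$
P_nd^2\preceq B,\qquad P_n\big[u^{\tau-m}1_{[x_0,w]}\big]\preceq w^\tau+\Theta^2,\qquad
w^{\frac{m-\tau}2}P_n\big[x^{\rho-\frac m2}1_{[x_0,w]}\big]\preceq w^{\tau/2}+\Theta n^{-\rho/\tau}.
$$

(d) *On $G'$, $\int_0^\infty(\sqrt K-\sqrt p)^2\preceq B$.*

*Proof.* We prove (a). We have $\bar K(x)=\int\kappa(u,v)p(wv)dv$. For $u\le1$, K1 gives $\bar K\asymp\omega w^{\tau-1}$, which is the first assertion.

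For $w\le x\le x_1$, the quantity $\theta=w(1+x^\tau)/x$ is bounded. If $|v-u|\le u/2$, then (3) gives $|p(wv)/p(x)-1|\le C\theta|v-u|e^{C|v-u|}$. For all $v$ we have $p(wv)/p(x)\le C(v/u)^{\tau-1}e^{Cu}$, because $x^\tau\le\theta u$. Therefore

$$
\int_0^\infty e^{-c(u-v)^2}\Big|\frac{p(wv)}{p(x)}-1\Big|dv\le C\theta+Ce^{-c'u^2}\le C\theta .
$$

With K1 and K2, this gives $|r-1|\le C\theta$. It also gives both limits, since $\theta\to0$ uniformly on $[1,x_1]$. Integrating over $v\in[u,u+1]$ gives $r\ge c$.

We prove (b). Apply (6) to $\kappa(u,\cdot/w)/(C\omega)$. This gives the first bound, and hence $K+\omega/N\succeq\bar K$. At an observation, its own term in $K$ is at least $c\omega/N$, so $K\succeq\bar K$. The last bound follows from the first and from (a) when $d\le L^{-C_0}$, with $C_0$ large. Otherwise it follows from $K\succeq p$.

We prove (c). The function $d^2$ is at most a constant times

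$$
\min(1,w/x)^2+\min\{1,1/(Nf_{\tau,\sigma_1})\}.
$$

This is a sum of at most three unimodal functions, and its expectation is $\tilde O(B)$. So (6) gives the first bound.

For the other two, cut $[x_0,w]$ into dyadic intervals and use $P_n(0,x]\preceq x^\tau$ for $x\ge x_0$. We obtain $O(\log n)$ terms of the form $w^{m-\tau}x^{2\tau-m}$ and $w^{(m-\tau)/2}x^{\tau+\rho-m/2}$, respectively. Each expression is largest at $x=w$ or at $x=x_0$, and at $x=w$ when $\nu\ge1/2$. These endpoint values are the stated bounds.

We prove (d). By (b), $\int_0^{x_1}(\sqrt K-\sqrt{\bar K})^2\preceq1/N$. By (a),

$$
\int_0^{x_1}(\sqrt{\bar K}-\sqrt p)^2\preceq w^\tau+\int_w^{x_1}p\,\frac{w^2}{x^2}\preceq B.
$$

On $G'$, the integral of $K+p$ beyond $x_1$ is at most $Ce^{-c/w^2}+Cn^{-3}\le CB$. ∎

The next proposition shows that $\Theta$ decides whether the minimizer collapses. When it does not, the error is governed by

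$$
\Psi=2\nabla A_n(\phi^T)=\int s\sqrt{pK}+P_n\big[s\sqrt{p/K}\big].
$$

**Proposition 2.** *Fix $\varepsilon>0$.*

(a) *Fix $\rho>0$. With high probability, for all $w\in W_n$ with $\Theta\ge n^\varepsilon$, one of the shapes of $\tilde\phi_n$ is smaller than $2\rho$.*

(b) *If $U$ is small enough, then with high probability $\sup_U|\nabla^2A_n|\le C+\tilde O(B^{1/3})$ for all $w\in W_n$ with $\Theta\le n^{1/5}$. When $\nu>1/3$, the restriction on $\Theta$ is unnecessary.*

(c) *If the window satisfies $B+\Theta\le n^{-\varepsilon}$ with high probability, then $\tilde\phi_n-\phi^T=(\mathcal I^{-1}+o_P(1))\Psi$.*

*Proof.* We first show that, on $G'$, every $h$ with $|h|\le CH_\rho$ and $\|h\|_2\le C$ satisfies

$$
\Big|\int h(\sqrt K-\sqrt p)\Big|+P_n\big[|h|\,|K^{-1/2}-p^{-1/2}|\big]\preceq B^{1/3}+\Theta n^{-\rho/\tau}. \tag{7}
$$

The integral is $\tilde O(\sqrt B)$ by Proposition 1(d). By Proposition 1(a,b), the second term is

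$$
\preceq P_n\big[H_0p^{-1/2}d\big]+w^{(m-\tau)/2}P_n\big[x^{\rho-m/2}1_{[x_0,w]}\big].
$$

Hölder's inequality bounds the first summand by $C(P_nd^3)^{1/3}$. Proposition 1(c) now gives (7).

We prove (a). Here $\nu<1/2$, so $\tau<1$ and $nw^\tau\ge1$. On $G'$, the smallest observation $y$ is below $w$, and Proposition 1 gives $K(y)\preceq y^{m-1}w^{\tau-m}$. A parameter whose two shapes equal $1/\log n$ has $p_\phi(y)\ge c/(y\log n)$. Consequently

$$
\sup_\Phi A_n\succeq n^{-1}y^{-m/2}w^{(m-\tau)/2}\succeq\Theta .
$$

If both shapes are at least $2\rho$, then (7) with $h=\sqrt{p_\phi}$ gives $A_n(\phi)\preceq1+\Theta n^{-\rho/\tau}$. This is smaller than the supremum for large $n$.

We prove (b). Take $\rho\in[\tau/4,\tau/2)$. If $\nu>1/3$, we may also require $\rho/\tau>1/(2\nu)-1$. Since $\Theta\le n^{1/(2\nu)-1}$, we have $\Theta n^{-\rho/\tau}\le n^{-c}$ in either case of the statement. Apply (7) to the second derivatives of $\sqrt{p_\phi}$, and use (5).

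We prove (c). By (5) and (7) with $\rho=0$, we have $\sup_\Phi|A_n-A|\to0$ in probability. Hence $\tilde\phi_n\to\phi^T$. The Hessians converge uniformly on $U$ for the same reason. Thus

$$
0=2\nabla A_n(\tilde\phi_n)=\Psi-(\mathcal I+o_P(1))(\tilde\phi_n-\phi^T).\qquad ∎
$$

The vector $\Psi$ need not have a finite mean. We therefore introduce

$$
Z=\int_Js\,(\sqrt{pK}-p)+P_n\big[1_J\,s\,(\sqrt{p/K}-1)\big].
$$

Since $Ps=0$, Proposition 1(d) and the Cauchy–Schwarz inequality give, on $G'$,

$$
\Psi-P_ns-Z=\int_{J^c}s\sqrt p\,(\sqrt K-\sqrt p)=\tilde O(\sqrt{B/n}). \tag{8}
$$

To describe the mean of $Z$ at a deterministic window, put

$$
x_N=\sigma_1(\log N)^{1/\tau},\qquad \beta=k_0\Big(\frac12-\frac1{4\sqrt2}\Big),\qquad
T=\frac{\beta x_N}N,\qquad \Lambda=\frac{\log N\,\log\log N}{\tau(\tau+1)} .
$$

**Proposition 3.** *We have $\mathbb EZ=M_\infty+M_0$, with the following properties.*

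(a) $M_\infty=T\big(-1/\lambda^T+o(1),\ (1+o(1))\Lambda,\ o(1)\big)$.

(b) $M_0=\tilde O(w^{\min(\tau,2)}+\Theta n^{-1/2})$.

(c) *If $\nu>1/3$ and $\tau<2$, there is a constant $\alpha>0$ such that, with $S=\alpha w^\tau$,*

$$
M_0=S\big(1/\lambda^T+o(1),\ -(1+o(1))\log(1/w),\ o(1)\big)+o(1/N).
$$

*Proof.* Fix $x\in J$. Put $\xi_i=\kappa(u,y_i/w)/(N\bar K)$ and $\xi_0=\kappa(u,u)/(N\bar K)$. Then $0\le\xi_i\le C/t$, $\xi_0\asymp1/t$ and $t\le Cn$. Let

$$
X=\sum_{i=1}^n\xi_i,\qquad X^+=\xi_0+\sum_{i=2}^n\xi_i,\qquad
a=\mathbb E\sqrt X-1,\qquad a^+=\mathbb E(X^+)^{-1/2}-1 .
$$

Write $F(r)=r^{1/2}+r^{-1/2}-2\ge0$. Conditioning on $y_1=x$ in the empirical term of $Z$ gives

$$
\mathbb EZ=\int_Jsp\,F(r)+\int_Jsp\,(r^{1/2}a+r^{-1/2}a^+). \tag{9}
$$

Define $M_\infty$ as the part of the second integral over $x\ge w$, and $M_0$ as the rest of (9).

If $t\le1$, then $a$ and $a^+$ are bounded, since $\mathbb EX=1$ and $X^+\ge c/t$. If $t\ge1$, then $\mathbb E|X-1|^4\le Ct^{-2}$ and $|X^+-X|\le C/t$. Also $(X^+)^{-1/2}\le C\sqrt t$, and $\mathbb P(X^+<1/4)\le e^{-ct}$ by Chernoff's bound. Taylor's formula therefore gives

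$$
a=-\tfrac18\operatorname{Var}X+O(t^{-3/2}),\qquad
a^+=-\tfrac12\big(\xi_0-\tfrac1n\big)+\tfrac38\operatorname{Var}X+O(t^{-3/2}). \tag{10}
$$

In all cases, $|a|+|a^+|\le C\min(1,1/t)$.

We prove (a). For $x\ge w$, the factor multiplying $s$ in the second integral of (9) is bounded by $C\min(p,1/N)$. Thus the range $x\le1$ contributes $O(1/N)=o(T)$.

Fix $\varepsilon>0$. Uniformly on $[1,(1-\varepsilon)x_N]$, we have $t\sim Np\to\infty$ and $t/n\to0$. By K2 and Proposition 1(a), $t\xi_0\to k_0$ and $t\operatorname{Var}X\to k_0/\sqrt2$ on this interval. By (10), the factor there equals $-(\beta+o(1))/N$. By (4),

$$
\int_1^{x_N}s_1\sim x_N/\lambda^T,\qquad \int_1^{x_N}s_2\sim-x_N\Lambda,\qquad \int_1^{x_N}|s_3|=o(x_N).
$$

The range $|x/x_N-1|\le\varepsilon$ contributes $O(\varepsilon T\Lambda)$ to the second coordinate and $O(\varepsilon T)$ to the others. Beyond $(1+\varepsilon)x_N$, the integral of $|s|p$ is $o(1/N)$. Letting $\varepsilon\to0$ proves (a).

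We prove (b). On $[w,x_1]$ we have $F(r)\le C(r-1)^2\preceq w^2/x^2$, which contributes $\tilde O(w^{\min(\tau,2)})$. On $[x_0,w]$, both integrands in (9) are bounded by

$$
C(1+|\log x|)\,x^{\tau-1}\big(u^{(m-\tau)/2}+u^{(\tau-m)/2}\big).
$$

If $\nu>1/3$, this is integrable at zero and its integral is $O(w^\tau\log(1/w))$. Otherwise, its integral from $x_0$ is $\tilde O(w^\tau+\Theta n^{-1/2})$.

We prove (c). Keeping the factor $1/t\asymp1/(nw^\tau)$ in the last calculation shows that the second integral of (9) contributes $O(\log(1/w)/n)=o(1/N)$ to $M_0$.

In the first integral, the range $x>1$ contributes $O(w^2)=o(w^\tau)$. On $x\le1$, substitute $x=wu$. For fixed $u$,

$$
r(wu)\to r_0(u)=u^{1-\tau}\int_0^\infty\kappa(u,v)v^{\tau-1}dv .
$$

The function $u^{\tau-1}F(r(wu))$ is at most $C(u^{(m+\tau)/2-1}+u^{(3\tau-m)/2-1})$ for $u\le1$, and at most $Cu^{\tau-3}$ for $1\le u\le1/w$. These bounds remain integrable after multiplication by $1+|\log u|$.

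If $nw^\tau\ge1$, then $x_0/w\to0$. Dominated convergence and (4) give the formula, with

$$
\alpha=p_0\int_0^\infty u^{\tau-1}F(r_0(u))\,du .
$$

If $nw^\tau<1$, both the integral and the claimed main term are $O(w^\tau\log(1/w))=o(1/N)$, so the formula still holds.

Finally, $\alpha>0$ because $r_0\not\equiv1$. Indeed $r_0\asymp u^{m-\tau}$ near zero, which settles the case $\tau\ne m$. In the remaining case $\tau=m=1$, we have $r_0(0+)=1/2$. ∎

We can now exclude the cancellation of the two biases. Let $w_*=\delta_n^{1/\tau}$.

**Corollary 1.** *Assume $\nu>1/3$ and $\tau<2$. Then $|\mathbb EZ|\ge c\max(B,\delta_n)$ for all $w\in W_n$. Moreover, $|\mathbb EZ|\le C\delta_n$ for some deterministic $w\asymp w_*$.*

*Proof.* By Proposition 3,

$$
\mathbb EZ_1=\frac{S-T}{\lambda^T}+o(S+T),\qquad
\mathbb EZ_2=(1+o(1))T\Lambda-(1+o(1))S\log(1/w).
$$

If $S/T\notin[1/2,2]$, then $|\mathbb EZ_1|\ge c(S+T)$. If $S/T\in[1/2,2]$, then $\log(1/w)\le C\log N=o(\Lambda)$, so $\mathbb EZ_2\sim T\Lambda$. In both cases $|\mathbb EZ|\ge c(S+T)\ge cB$.

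At $w=zw_*$ with $z>0$ fixed, there are constants $c_1,c_2>0$ such that

$$
T\Lambda\sim c_1z^{-1}\delta_n\log n,\qquad S\log(1/w)\sim c_2z^\tau\delta_n\log n .
$$

For large $N$ and small $w$, the first quantity decreases with $w$ and the second increases. Hence, for a small fixed $z$, we have $\mathbb EZ_2\ge\delta_n$ whenever $w\le zw_*$. For $w\ge zw_*$ we have $B\ge z^\tau\delta_n$. This proves the lower bound.

For large fixed $z$, $\mathbb EZ_2$ is negative at $zw_*$. By continuity, it vanishes at some $w\asymp w_*$. There the other two coordinates are $O(S+T)=O(\delta_n)$. ∎

It remains to control the fluctuations, simultaneously for all windows. We use the following consequence of Boucheron, Bousquet, Lugosi and Massart [5, Theorem 2]. Let $Y$ be a bounded function of independent variables, and let $Y^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. Then, for $q\ge2$,

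$$
\|Y-\mathbb EY\|_q\le C_q\Big\|\Big(\sum_i(Y-Y^{(i)})^2\Big)^{1/2}\Big\|_q. \tag{11}
$$

**Proposition 4.** *For every $\varepsilon>0$, with high probability,*

$$
|\Psi-P_ns-\mathbb EZ|\le n^\varepsilon\sqrt{(B+\Theta^2)/n}\qquad\text{for all }w\in W_n .
$$

*If $\nu>1/3$ and $\varepsilon$ is small enough, the right-hand side is at most $n^{-c}(B+n^{-1/2})$.*

*Proof.* Fix $w$ and delete one observation $y$, keeping the normalization by $n$. Put $k(x)=\kappa(u,y/w)/N$ and $K^-=K-k$, and let $Z^-$ be the new value of $Z$. Then $n(Z-Z^-)=\Delta_1+\Delta_2-\Delta_3$, where

$$
\Delta_1=n\int_Js\sqrt p\,\big(\sqrt K-\sqrt{K^-}\big),\qquad
\Delta_2=\big[1_J\,s\,(\sqrt{p/K}-1)\big](y),
$$

$$
\Delta_3=\sum_{y_j\in J,\ y_j\ne y}\big[s\sqrt p\,\big((K^-)^{-1/2}-K^{-1/2}\big)\big](y_j).
$$

We claim that, on $G$,

$$
n|Z-Z^-|\preceq g(y):=d(y)+(y/w)^{(\tau-m)/2}1_{[x_0,w]}(y)+\Theta w^{-\tau/2}1_{\{y\le2w\log L\}}. \tag{12}
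$$

Proposition 1(a,b) gives $\Delta_2\preceq g(y)$.

Let $V=[y-w\log L,\ y+w\log L]$. Outside $V$, we have $k\le Ce^{-c(\log n)^{4/3}}$. We also have $\sqrt K-\sqrt{K^-}\le\sqrt k$, $K^-(y_j)\ge c\omega/N\ge n^{-C}$ and $d\ge n^{-C}$. Hence the parts of $\Delta_1$ and $\Delta_3$ outside $V$ are negligible in (12). We restrict both terms to $J\cap V$, where $s\preceq1$.

*A bound valid for every $y$.* Since $k\le C\omega/N$ and $K+\omega/N\succeq\bar K$,

$$
\sqrt K-\sqrt{K^-}\le\min\big(\sqrt k,\ k/\sqrt K\big)\preceq\frac{\omega}{N\sqrt{\bar K}} .
$$

Therefore $\Delta_1\preceq w^{-1}\int_{J\cap V}\omega r^{-1/2}dx\preceq1$. Here we used that $\omega r^{-1/2}\asymp u^{(m+\tau)/2-1}$ is integrable on $u\le1$.

At each remaining observation, $K^-\ge c(K+\omega/N)\succeq\bar K+\omega/N$. Its term in $\Delta_3$ is thus $\tilde O(r^{-1/2}/(1+t))$. On $V\cap[w,x_1]$, the density $p$ varies by a factor at most $L^C$, by (3). That interval contains $\tilde O(1+Np)$ observations, so their total contribution is $\tilde O(1)$.

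Observations in $V\cap[x_0,w]$ occur only if $y\le2w\log L$. By the Cauchy–Schwarz inequality and Proposition 1(c), their contribution is

$$
\preceq w^{-\tau}P_n\big[u^{(\tau-m)/2}1_{[x_0,w]}\big]\preceq1+\Theta w^{-\tau/2}.
$$

This proves (12) when $d(y)\ge L^{-C_0}$, for any fixed $C_0$.

*The case $d(y)<L^{-C_0}$, with $C_0$ large.* By (3) and Proposition 1, the ratios $p/p(y)$, $K/p$ and $K^-/p$ are all $1+\tilde O(d(y))$ on $J\cap V$. Also $s=s(y)+\tilde O(d(y))$ there. Put $\chi(x)=\kappa(x/w,y/w)1_{J\cap V}(x)$. The mean value theorem gives

$$
\Delta_1=\frac{s(y)+\tilde O(d(y))}{2wp(y)}\,P\chi,\qquad
\Delta_3=\frac{s(y)+\tilde O(d(y))}{2wp(y)}\Big(P_n\chi-\frac{\chi(y)}n\Big).
$$

The function $\chi$ is bounded and unimodal, and $P\chi\preceq wp(y)$. By (6),

$$
|P_n\chi-P\chi|+\frac1n\preceq\sqrt{\frac{wp(y)}n}+\frac1n\preceq wp(y)\,d(y).
$$

Hence $\Delta_1-\Delta_3\preceq d(y)$, and (12) is proved.

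*Concentration.* On $G$, Proposition 1(c) gives $P_ng^2\preceq B+\Theta^2$. For the last term of $g$, note that $\Theta\ne0$ implies $nw^\tau\ge1$, so that $P_n(0,2w\log L]\preceq w^\tau$.

Take an independent copy of the sample. Outside an event of probability smaller than any power of $1/n$, $G$ holds for the sample, for its copy, and for the $n$ samples obtained by one replacement. Then (12) gives $\sum_i|Z-Z^{(i)}|^2\preceq(B+\Theta^2)/n$. Since $|Z|\le n^C$ always, (11) yields, for each fixed $q$,

$$
\|Z-\mathbb EZ\|_q\preceq\sqrt{(B+\Theta^2)/n}.
$$

By K3, $|\partial_wZ|\le n^C\max_i(1+y_i^2+|\log y_i|)$. Thus $\mathbb EZ$ is Lipschitz in $w$ with constant $n^C$, and so is $Z$ on $G'$. Apply Markov's inequality, with $q$ large, on a sufficiently fine grid of polynomially many windows. Together with (8), this proves the first assertion.

For the second, note that $\sqrt{B/n}\le n^{-1/4}(B+n^{-1/2})$. If $1/3<\nu<1/2$, then $nw^\tau\ge n^{1-\tau}$ and

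$$
\Theta n^{-1/2}=w^\tau(nw^\tau)^{(1-3\nu)/(2\nu)}\le n^{-c}B.\qquad ∎
$$

## 3. Case Studies

### 3.1 Stationary points and the proximal point algorithm

**Theorem 1.** *In the model of Sect. 1.1, assume $1/3<\nu\le1/m$. There is $c>0$ such that, for every admissible window, with high probability $\tilde D$ has no stationary point within distance $c\delta_n$ of $\phi^T$.*

*Proof.* Since $\tau\le1$, we have $\sqrt n\,\delta_n\to\infty$, while $P_ns=O_P(n^{-1/2})$. Corollary 1 and Proposition 4 give, with high probability,

$$
|\Psi|\ge c\max(B,\delta_n)\qquad\text{for all }w\in W_n. \tag{13}
$$

A stationary point $\phi\in U$ satisfies

$$
|\Psi|\le2\sup_U|\nabla^2A_n|\;|\phi-\phi^T|. \tag{14}
$$

By Proposition 2(b), it follows that

$$
|\phi-\phi^T|\ge \frac{c\max(B,\delta_n)}{1+L^CB^{1/3}}.
$$

If $L^CB^{1/3}\le1$, this is at least $c\delta_n/2$. Otherwise $B\ge L^{-3C}$, and the bound is at least $L^{-C'}$, which exceeds $\delta_n$. ∎

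Whenever [1, Proposition 4] applies, the limit points of the proximal algorithm are stationary. Theorem 1 then bounds their accuracy for every proximal term and every initialization. At the endpoint $\nu=1/m$, the bound is $c\sqrt{\log n\,\log\log n/n}$.

### 3.2 The best window for the global minimizer

The exponent $\zeta$ in (2) decreases with $\nu$. Define $\nu_-$ by $\zeta=1$, and $\nu_+$ by $\zeta=1/(1+m\nu)$. These equations read $m\nu^2-(m+2)\nu+1=0$ and $m\nu^2+2\nu-1=0$. Hence

$$
(\nu_-,\nu_+)=\Big(\tfrac{3-\sqrt5}2,\ \sqrt2-1\Big)\ \text{ if }m=1,\qquad
(\nu_-,\nu_+)=\Big(1-\tfrac1{\sqrt2},\ \tfrac{\sqrt3-1}2\Big)\ \text{ if }m=2 .
$$

In both cases $1/3<\nu_+<1/2$.

**Theorem 2.** *In the model of Sect. 1.1, the following hold.*

(a) *Let $\nu>1/m$, and take $w=n^{-\vartheta}$ with $1/(2\min(\tau,2))<\vartheta<1/2$. Then $\sqrt n(\tilde\phi_n-\phi^T)$ converges in law to $\mathcal N(0,\mathcal I^{-1})$.*

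(b) *Let $\nu_+<\nu\le1/m$. Every admissible window gives $|\tilde\phi_n-\phi^T|\ge c\delta_n$ with high probability. Some deterministic admissible window, depending on $\phi^T$, gives $|\tilde\phi_n-\phi^T|=O_P(\delta_n)$.*

(c) *Let $\nu_-\le\nu\le\nu_+$ and $\varepsilon>0$. Every admissible window gives $|\tilde\phi_n-\phi^T|\ge n^{\zeta-1-\varepsilon}$ with high probability. If $\nu>\nu_-$, some deterministic admissible window gives $|\tilde\phi_n-\phi^T|\le n^{\zeta-1+\varepsilon}$ with high probability.*

(d) *Let $\nu<\nu_-$. For every admissible window, the smaller estimated shape tends to zero in probability.*

*Proof.* We prove (a). Here $\Theta=0$ and $B\le n^{-1/2-c}$. Propositions 3 and 4 give $\Psi=P_ns+o_P(n^{-1/2})$. Proposition 2(c) and the central limit theorem give the result.

We prove (b). The lower bound is Theorem 1. For the upper bound, take the window $w\asymp w_*$ of Corollary 1. If $\nu<1/2$, then $\zeta<1/(1+\tau)$, so $\Theta\le n^{-c}$. Otherwise $\Theta=0$. Proposition 4 gives $\Psi=O_P(\delta_n)$, and Proposition 2(c) applies.

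We prove (c). Let $\varepsilon'<\varepsilon$ be small and positive. If $w>n^{-\zeta+\varepsilon'}$, then $\Theta\ge n^{c\varepsilon'}$. By Proposition 2(a), the error is then bounded away from zero.

Suppose instead that $w\le n^{-\zeta+\varepsilon'}$. Then $\Theta\le n^{\varepsilon'}$ and $1/N\ge n^{\zeta-1-\varepsilon'}$. We claim that $|\Psi|\ge c/N$ with high probability, uniformly over these windows. For $\nu>1/3$, this follows from (13). For $\nu\le1/3$, we have $\zeta>1/(1+\tau)>1/2$, so that

$$
w^\tau+(1+\Theta)n^{-1/2}\le n^{-c}/N
$$

when $\varepsilon'$ is small. Propositions 3(a,b) and 4 then give $\Psi_1=-T(1/\lambda^T+o_P(1))$, which proves the claim. By (14) and Proposition 2(b), either $\tilde\phi_n\notin U$ or $|\tilde\phi_n-\phi^T|\succeq1/N$. This proves the lower bound.

For the upper bound, take $w=n^{-\zeta-\varepsilon'}$ with $\varepsilon'<1-\zeta$. Then $\Theta\le n^{-c}$. Since $\zeta\ge1/(1+\tau)>1/2$, we also have $B\le2/N$ and $n^{-1/2}\le n^{-c}/N$. Propositions 3 and 4 give $\Psi\preceq1/N=n^{\zeta-1+\varepsilon'}$ with high probability, and Proposition 2(c) applies.

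We prove (d). Here $\zeta>1$, so every $w\in W_n$ has $\Theta\ge n^{(\zeta-1)(m-\tau)/2}$. Apply Proposition 2(a) with $\rho$ arbitrarily small. ∎

### 3.3 The simulated Weibull mixture revisited

We return to the original scale. The experiments in [1, Sect. 4.2] use the Gaussian kernel, Silverman's rule and $\phi^T=(0.35,1.2,2)$. For this rule, $n^{1/5}\hat w_n$ converges in probability to a constant $c_0>0$.

**Corollary 2.** *With the Gaussian kernel, Silverman's rule and $1/2\le\nu<2$,*

$$
\frac{n^{\nu/5}}{\log n}\,(\tilde\phi_n-\phi^T)\longrightarrow-\frac{\alpha c_0^\nu}5\,\mathcal I^{-1}(0,1,0)^\top\ne0\qquad\text{in probability.}
$$

*Proof.* Here $\Theta=0$. The term $S\log(1/w)$ dominates $S$, $T\Lambda$ and $n^{-1/2}$. Combine Propositions 2(c), 3 and 4. ∎

For the simulated parameter, the error is therefore of exact order $n^{-0.24}\log n$, although the density is bounded. The window $n^{-0.45}$ restores full asymptotic efficiency, by Theorem 2(a).

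The robustness observed in those experiments also has a limit. The mechanism of Proposition 2(a) can be triggered by a single contaminating value.

**Proposition 5.** *Use either kernel. Fix positive observations $y_2,\dots,y_n$ different from $\sigma_1$ and $\sigma_2$. Let $y_1\to0$ while the window stays in a compact subset of $(0,\infty)$. Then both estimated shapes tend to zero, and the total variation distance between $p_{\tilde\phi_n}$ and $p$ tends to one.*

*Proof.* The estimate $K$ and its integral stay bounded, and $K(y_j)$ stays bounded below for $j\ge2$. Thus, uniformly in $\phi$,

$$
A_n(\phi)=\frac{\sqrt{p_\phi(y_1)}}{n\sqrt{K(y_1)}}+O(1),
$$

and the coefficient of $\sqrt{p_\phi(y_1)}$ is bounded below. Let $g_*=\max_{z>0}z\exp(-z-e^{-z})$. For both $j=1$ and $j=2$,

$$
\sup_{a>0}f_{a,\sigma_j}(y_1)\sim M:=\frac{g_*}{y_1\log(1/y_1)}\to\infty .
$$

A maximizer of $A_n$ must therefore satisfy $p_\phi(y_1)\sim M$. A component whose shape is bounded away from zero has density $o(M)$ at $y_1$. This would give $p_\phi(y_1)\le(1-\eta+o(1))M$, a contradiction. Hence both shapes tend to zero. It follows that $p_{\tilde\phi_n}\to0$ pointwise, and so $\int\min(p_{\tilde\phi_n},p)\to0$. ∎

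## 4. Conclusions and Perspectives

In the Weibull mixture with distinct true shapes and the Gaussian kernel, an admissible window can make estimator (1) efficient exactly when the true density vanishes at the origin. The gamma kernel extends this range to $\nu>1/2$ and no further. For small $\nu$, both estimators are inconsistent for every admissible window.

These limits come from the two kernels, since the model itself can be estimated efficiently. If a positive lower bound on $\nu$ is known, one can choose $\ell$ with $\ell\nu>1$ and apply the Gaussian kernel to $y_i^{1/\ell}$. Theorem 2(a) then gives an efficient estimator.

The thresholds $\nu_\pm$ and Proposition 5 use the fact that $\Phi$ contains arbitrarily small shapes. Theorem 1 is local, and remains valid on any parameter set containing a neighborhood of $\phi^T$. We have not treated other divergences, equal true shapes, or windows outside Definition 1. At the single value $\nu=\nu_-$, Theorem 2(c) excludes every polynomial rate but leaves consistency undecided.
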